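\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\At}{\mathit{At}}
\newcommand{\DB}{\mathit{DB}}
\newcommand{\M}{\mathcal M}
\newcommand{\Unf}{\mathcal S}
\newcommand{\GR}{\mathsf{GR}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Sig}{\ensuremath{\Sigma^P_2}}
\newcommand{\Th}{\ensuremath{\Theta^P_2}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\choice}{\mathsf{choice}}
\newcommand{\switch}{\mathsf{switch}}
\newcommand{\test}{\mathsf{test}}

\title{Grounded Repairs for Fixed Languages of\\ Active Integrity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

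\begin{document}
\maketitle

\begin{abstract}
Active integrity constraints attach to each constraint on a database the actions that may
be used to enforce it. Grounded repairs are the repairs whose actions are supported
without circularity, and deciding whether one exists is known to be \Sig-complete.

We study this problem for constraints built from a fixed finite language of propositional
templates, written relative to the initial database and including the two one-literal
rules. For every such language, the problem is either \Sig-complete or in \Th, according
to an explicit criterion. If the language admits an instance with two grounded repairs,
then the problem is in P or complete for one of NP, coNP, DP, \Th\ and \Sig. We determine
which case holds, and all six occur.

For the other languages, we give a criterion that places the problem in P or shows it to
be coNP-hard. The exact complexity of some of these coNP-hard cases remains open.
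\end{abstract}

\section{Introduction}

An inconsistent database can usually be repaired in many ways. Active integrity
constraints (AICs)~\cite{FGZ} narrow the choice by listing, with each constraint, the
actions allowed when it is violated. Building on the grounded fixpoints of Bogaerts,
Vennekens and Denecker~\cite{BVD}, Cruz-Filipe~\cite{CF} called a repair \emph{grounded}
if every proper part of it violates a constraint that calls for one of the remaining
actions. He proved that the existence of a grounded repair is \Sig-complete.

That theorem concerns arbitrary sets of AICs, whereas an application has a few kinds of
constraints that are instantiated many times. We therefore fix a finite language $\Gamma$
of \emph{templates}, each an arbitrary finite set of propositional AICs, and consider the
problem $\GR(\Gamma)$ of deciding whether a union of instances of these templates has a
grounded repair. We make two conventions. Templates are written relative to the initial
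database, so that a literal says whether an atom has been changed. Also, $\Gamma$ contains
the two one-literal rules, which demand and forbid a change.

Our main result (Theorem~\ref{thm:main}) refines the \Sig-completeness theorem into a
classification of these problems, by conditions that can be checked on the templates.
\begin{itemize}
\item For every $\Gamma$, the problem is \Sig-complete or it lies in
$\Th=\mathrm P^{\mathrm{NP}[\log]}$.
\item If some instance over $\Gamma$ has two grounded repairs, then the problem is in P or
complete for NP, coNP, DP, \Th\ or \Sig. Each possibility occurs.
\item Otherwise, the problem is in P or it is coNP-hard.
\end{itemize}
Unless the polynomial hierarchy collapses, this identifies exactly the languages for which
the problem is in P, those for which it is in NP, and those for which it is
\Sig-complete. For one family of languages, within the last item, we only locate the
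problem between coNP and \Th.

The classes DP and \Th\ arise because the problem has two sources of difficulty: finding a
consistent state, and verifying that it is grounded. A language can contain both and still
be unable to make the second depend on the first in more than a limited way. The main step
of the proof is to isolate this situation, through a property that we call
\emph{separability}.

\paragraph{Related work.}
Caroprese and Truszczy\'nski~\cite{CT} determined the complexity of founded and justified
repairs. The theory of grounded repairs was developed further by Bogaerts and
Cruz-Filipe~\cite{BCF18,BCF21}, together with other semantics from approximation fixpoint
theory. Bienvenu and Bourgaux~\cite{BB} related AICs to prioritized databases and gave
sufficient conditions for several notions of repair to coincide. We know of no earlier
classification of grounded repairs by constraint language.

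The model for such classifications is Schaefer's theorem~\cite{Sch}, which is one row of
our table. For inference from minimal models, Kirousis and Kolaitis~\cite{KK} proved a
dichotomy, and Durand, Hermann and Nordh~\cite{DHN} proved trichotomies between P, coNP
and $\Pi^P_2$. There a constraint is just a relation. A template carries more information,
since its actions distinguish between the different ways of violating it.

In logic programming, the closest result is Truszczy\'nski's trichotomy~\cite{Tru} for the
existence of answer sets, which refines the \Sig-completeness theorem of Eiter and
Gottlob~\cite{EG}. It classifies programs by the numbers of literals in their rules, and
its author notes that it is unclear whether a semantic approach in Schaefer's style can be
useful there. Our Corollary~\ref{cor:normal} is an analogue of that trichotomy for normal
AICs. Alviano and Faber~\cite{AF} found a related boundary for programs with generalized
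atoms. Languages complete for DP and \Th\ are also known for quantified constraint
satisfaction over larger domains~\cite{ZM}.

Several of our tools are borrowed. The reading of groundedness through unfounded sets is
from~\cite{BVD}. Lemmas~\ref{lem:sum} and~\ref{lem:system} are a variant of the hardness
argument for non-trivial solutions of Boolean constraints by Creignou and
H\'ebrard~\cite{CH}. Solving a tractable relaxation that lies between two constraint
problems is a standard method for promise problems~\cite{BG}, and our \Th\ upper bounds
use the census technique (see~\cite{Kad}).

\section{Preliminaries}

This section fixes notation and states the known results that we use. Proofs of the new
results are in the appendix.

\paragraph{Active integrity constraints.}
Let $\At$ be a finite set of atoms; a database is a subset of $\At$. An AIC is a rule
\[\ell_1,\ldots,\ell_n\supset\alpha_1\mid\ldots\mid\alpha_k\qquad(n,k\geq1)\]
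whose body consists of literals and whose head consists of actions $+a$ or $-a$. The
action $+a$ is allowed only if $\neg a$ is in the body, and $-a$ only if $a$ is. A rule is
\emph{normal} if $k=1$, and a database \emph{violates} it if it satisfies its body.

Let $\eta$ be a set of AICs and $\DB$ the database to be repaired. For each $a\in\DB$,
exchange $a$ with $\neg a$ and $+a$ with $-a$ throughout $\eta$. This gives an isomorphic
problem with $\DB=\emptyset$, and we always work in this form. An atom is then true when
it has been changed, and a set of changes is a set of atoms. A \emph{model} of $\eta$ (a
weak repair, in~\cite{CF}) is a set $U\subseteq\At$ that violates no rule. We write
$\M(\eta)$ for the family of models. The \emph{repairs} are the minimal models.

\paragraph{Grounded repairs.}
Let $F_\eta(V)$ be the set of atoms $a$ such that $+a$ is in the head of a rule violated
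by $V$. It is disjoint from $V$. By~\cite[\S\S\,3 and~5]{CF}, a repair $U$ is
\emph{grounded} iff $F_\eta(V)\cap U\neq\emptyset$ for all $V\subsetneq U$. For a model
$U$, we define its family of \emph{unfounded sets} by
\[\Unf_\eta(U)=\{W\subseteq U\mid F_\eta(U\setminus W)\cap W=\emptyset\}\,.\]
This family contains $\emptyset$. Since $F_\eta$ is empty on models,
\begin{equation}\label{eq:diff}
U\setminus V\in\Unf_\eta(U)\quad\text{whenever $V\subseteq U$ are both models.}
\end{equation}
So a model with no non-empty unfounded set is minimal, and the grounded repairs are
exactly the models $U$ with $\Unf_\eta(U)=\{\emptyset\}$.

\paragraph{Boolean constraints and complexity.}
We identify families of subsets of a finite set with Boolean relations, and write $\sd$ for
symmetric difference.

\begin{theorem}[Schaefer~\cite{Sch}]\label{thm:schaefer}
Let $\mathcal R$ be a finite set of Boolean relations containing the unary relations
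$\{0\}$ and $\{1\}$. If one of the operations $\cap$, $\cup$, ternary majority and
$A\sd B\sd C$ preserves all relations in $\mathcal R$, then satisfiability of conjunctions
of $\mathcal R$-constraints is in P. Otherwise it is NP-complete, and every Boolean
relation is definable by an existentially quantified conjunction of
$\mathcal R$-constraints.
\end{theorem}

Hardness is with respect to polynomial-time many-one reductions. The class DP consists of
the intersections of a set in NP with a set in coNP. Deciding, for a pair
$(\varphi,\psi)$ of 3-CNF formulas, whether $\varphi$ is satisfiable and $\psi$ is not is
DP-complete. The class \Th\ consists of the problems solvable in polynomial time with
logarithmically many NP queries. Deciding whether a list of pairs contains one with the
property just described is \Th-complete~\cite{Wag,BH}.

\section{Languages of Templates}

We now define the problems $\GR(\Gamma)$ and the properties of $\Gamma$ that govern their
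complexity.

\paragraph{Templates and instances.}

\begin{definition}
A \emph{template} $t$ is a set of AICs over a finite set $X_t$ of \emph{places}. A
\emph{language} $\Gamma$ is a finite set of templates that contains the two \emph{unit}
templates $\{\neg x\supset{+x}\}$ and $\{x\supset{-x}\}$. An \emph{application} is a pair
$(t,\sigma)$ with $t\in\Gamma$ and $\sigma:X_t\to\At$, not necessarily injective. An
\emph{instance} $\eta$ consists of a set $\At$ and a list of applications, and it stands
for the union of the sets of rules $\sigma(t)$. The problem $\GR(\Gamma)$ asks whether a
given instance has a grounded repair.
\end{definition}

This can also be read as a question of data complexity. Write each place $x_i$ of $t$ as
$P(x_i)$, and add a guard $E_t(x_1,\ldots,x_k)$ to every rule of $t$. Guards occur in no
head, so grounded repairs never change them. Then $\GR(\Gamma)$ is the existence problem
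for this fixed set of first-order AICs, over databases in which $P$ is empty.

Call an atom \emph{protected} in an instance if it belongs to no unfounded set of any
model.

\begin{lemma}\label{lem:local}
Let $\eta$ be an instance and $W\subseteq U\subseteq\At$.
\begin{enumerate}
\item $U\in\M(\eta)$ iff $\sigma^{-1}(U)\in\M(t)$ for all applications $(t,\sigma)$. In
that case, $W\in\Unf_\eta(U)$ iff $\sigma^{-1}(W)\in\Unf_t(\sigma^{-1}(U))$ for all
applications.
\item Suppose that $\eta$ is a union of instances, and that every atom shared by two of
them is protected in each one that contains it. Then $U$ is a grounded repair of $\eta$
iff its restriction to each of these instances is a grounded repair.
\end{enumerate}
\end{lemma}

\paragraph{Properties of languages.}
A collection of families of sets is \emph{tame} if one of the binary operations $\cap$,
$\cup$ and $\sd$ preserves all of them.

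\begin{definition}\label{def:props}
Let $t$ range over $\Gamma$, let $U,U'$ range over $\M(t)$, and let $W$ range over
$\Unf_t(U)$. The language $\Gamma$ is:
\begin{itemize}
\item \emph{Schaefer} if one of the four operations in Theorem~\ref{thm:schaefer}
preserves all the families $\M(t)$;
\item \emph{exact} if always $U\setminus W\in\M(t)$;
\item \emph{branching} if $U\setminus U'\notin\Unf_t(U)$ for some $t$, $U$ and $U'$;
\item \emph{checkable} if the collection of all families $\Unf_t(U)$ is tame;
\item \emph{weakly checkable} if the collection of all families
$\Unf_t(U)\cap\wp(U\setminus U')$ is tame;
\item \emph{uniform} if $\Unf_t(U)$ and $\Unf_t(U')$ always contain the same subsets of
$U\cap U'$;
\item \emph{separable} if it is uniform and satisfies at least one of
\[\text{(S1) always }W\cap U'\in\Unf_t(U);\qquad
  \text{(S2) always }W\setminus U'\in\Unf_t(U).\]
\end{itemize}
\end{definition}

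All these conditions can be decided by inspecting the templates. Checkable languages are
weakly checkable. In an exact language, all repairs are grounded. A language is branching
iff some instance has two grounded repairs (Lemmas~\ref{lem:nonbr}
and~\ref{lem:choice}).

\paragraph{The classification.}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language, that is, a finite set of templates containing the unit
templates. The complexity of $\GR(\Gamma)$ is as follows, where rows (b)--(h) concern
languages that are not exact.
\begin{center}\upshape\small
\begin{tabular}{cp{6.6cm}ll}
\hline
 & $\Gamma$ & Schaefer & not Schaefer\\
\hline
(a) & exact & in P & NP-complete\\
\hline
 & branching, not separable, and\\
(b) & \quad checkable & NP-complete & NP-complete\\
(c) & \quad not checkable & \Sig-complete & \Sig-complete\\
\hline
 & branching, separable, and\\
(d) & \quad checkable & in P & NP-complete\\
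(e) & \quad weakly checkable but not checkable & coNP-complete & DP-complete\\
(f) & \quad not weakly checkable & coNP-complete & \Th-complete\\
\hline
 & not branching, and\\
(g) & \quad checkable & in P & in P\\
(h) & \quad not checkable & coNP-complete & coNP-hard, in \Th\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The upper bounds are developed in \S\,\ref{sec:alg} and the lower bounds in
\S\,\ref{sec:hard}. When the templates are single normal rules, the conditions become
syntactic. Call such a rule an \emph{insertion rule} if its head has the form $+x$.

\begin{corollary}\label{cor:normal}
Suppose that each template of $\Gamma$ is one normal rule, in whose body every place
occurs exactly once.
\begin{enumerate}
\item If every insertion rule has just one negative literal, then $\GR(\Gamma)$ is in P.
\item Otherwise, if every insertion rule has at most one positive literal, then
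$\GR(\Gamma)$ is NP-complete.
\item In all other cases, $\GR(\Gamma)$ is \Sig-complete.
\end{enumerate}
\end{corollary}

In particular, the hardness result of~\cite{CF} already holds for the unit rules together
with $\neg x,\neg y\supset{+x}$ and $y,z,\neg x\supset{+x}$. Templates with several rules
produce the remaining classes.

\begin{example}\label{ex:classes}
For $k\geq2$, let $o_k$ consist of
$\neg x_1,\ldots,\neg x_k\supset{+x_1}\mid\ldots\mid{+x_k}$ and the rules
$x_i,x_j\supset{-x_i}\mid{-x_j}$ for $i<j$. Its models are the singletons, and none has a
non-empty unfounded set. Thus $o_k$ makes a language branching. The family $\M(o_2)$ is
closed under majority, while $\M(o_3)$ is closed under none of Schaefer's operations.

Let $h$ be the template
\begin{align*}
\neg p,\neg q&\supset{+p} & r,\neg p&\supset{+p} & p,\neg q&\supset{-p}\\
p,q,\neg r&\supset{+r} & r,\neg q&\supset{+q} & q,\neg p&\supset{-q}\,.
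\end{align*}
Its only model is $\{r,p,q\}$, with unfounded sets $\emptyset$, $\{r,p\}$ and $\{r,q\}$.
Let $h'$ be obtained from $h$ by replacing $\neg p,\neg q\supset{+p}$ with the two rules
$s,\neg p,\neg q\supset{+p}$ and $p,\neg s\supset{-p}$. Its models are $\emptyset$ and
$\{s,r,p,q\}$. In the latter, $\{r,p\}$ and $\{r,q\}$ are unfounded, and $\{r\}$,
$\{r,p,q\}$ and $\{p,q\}$ are not.

All these templates are uniform and satisfy (S1). Both $h$ and $h'$ violate exactness and
checkability, and only $h'$ violates weak checkability. After adding the unit templates,
the problem is therefore coNP-complete for $\{o_2,h\}$, DP-complete for $\{o_3,h\}$, and
\Th-complete for $\{o_3,h'\}$.
\end{example}

The theorem also covers a basic form of query answering.

\begin{corollary}\label{cor:query}
Deciding whether an instance over $\Gamma$ has a grounded repair that includes a given set
of atoms has the complexity listed in rows (b)--(h), whether or not $\Gamma$ is exact.
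\end{corollary}

\section{Algorithms}\label{sec:alg}

Exactness and checkability each remove one of the two quantifiers in the problem.

\begin{lemma}\label{lem:check}
\begin{enumerate}
\item If $\Gamma$ is exact, then an instance has a grounded repair iff it has a model.
\item Deciding whether a given set is a grounded repair is in coNP, and it is in P if
$\Gamma$ is checkable. Hence $\GR(\Gamma)$ is in \Sig, and in NP if $\Gamma$ is checkable.
\end{enumerate}
\end{lemma}

\paragraph{Languages that do not branch.}
Here there is only one candidate to check. For checkable languages we can find it even
when deciding the existence of a model is NP-complete.

\begin{lemma}\label{lem:nonbr}
If $\Gamma$ is not branching, then a grounded repair of an instance is included in all its
models. Moreover, $\GR(\Gamma)$ is in \Th; it is in coNP if $\Gamma$ is Schaefer, and in P
if $\Gamma$ is checkable.
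\end{lemma}

\paragraph{Separable languages.}
Separability splits the atoms into groups whose groundedness can be examined before a
model has been chosen.

\begin{lemma}\label{lem:cells}
If $\Gamma$ is separable, then the atoms of an instance can be partitioned in polynomial
time into \emph{cells} such that every model is a union of cells, and every minimal
non-empty unfounded set of a model is included in one cell.
\end{lemma}

By uniformity, the unfounded subsets of a cell are the same in all models that include it.
Groundedness thus amounts to avoiding certain cells, which gives the following bounds.

\begin{lemma}\label{lem:sep}
If $\Gamma$ is separable, then $\GR(\Gamma)$ is in \Th. It is in DP if $\Gamma$ is also
weakly checkable, in coNP if $\Gamma$ is also Schaefer, and in P if $\Gamma$ is also both
Schaefer and checkable.
\end{lemma}

\section{Hardness}\label{sec:hard}

An application that is added to restrict the models may also remove unfounded sets. Our
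gadgets must therefore control both effects.

All instances in this section contain two atoms $\one$ and $\zero$, with the rules
$\neg\one\supset{+\one}$ and $\zero\supset{-\zero}$. Every model contains $\one$ and omits
$\zero$, and both atoms are protected. We leave them out when listing the atoms of a
gadget.

\paragraph{Gadgets.}
The first gadget forces a change without supporting it.

\begin{lemma}\label{lem:pin}
If $\Gamma$ is not exact, then there is an instance $\pin(x)$ on the atom $x$ whose only
model is $\{\one,x\}$, with unfounded sets $\emptyset$ and $\{x\}$.
\end{lemma}

\begin{lemma}\label{lem:choice}
If $\Gamma$ is branching, then there is an instance $\choice(a,b)$ on the atoms $a,b$ for
which $\{\one,a\}$ and $\{\one,b\}$ are grounded repairs and $\{\one\}$ is not a model. If
$\Gamma$ is also uniform, then there are no other models, so that $a$ and $b$ are
protected.
\end{lemma}

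The next gadget lets a choice between $a$ and $b$ decide whether another atom is
supported. It is the counterpart of Lemma~\ref{lem:cells}.

\begin{lemma}\label{lem:switch}
Suppose that $\Gamma$ is not separable. Let $Y=\{y\}$ if $\Gamma$ is uniform, and
$Y=\emptyset$ otherwise. There is an instance $\switch(x,a,b)$ on the atoms
$\{x,a,b\}\cup Y$ such that:
\begin{enumerate}
\item $\{\one,x,a\}\cup Y$ is a model, and its unfounded sets that omit $a$ are
$\emptyset$ and $\{x\}\cup Y$;
\item $\{\one,x,b\}$ is a model, and its only unfounded set that omits $b$ is $\emptyset$;
\item if $Y\neq\emptyset$, then $\{\one,x,a\}$ is not a model.
\end{enumerate}
\end{lemma}

\paragraph{Formulas as unfounded sets.}
We use integer equations $r=p+q$ in unknowns with values in $\{0,1\}$, and identify a
solution with the set of unknowns that have value $1$. Every failure of tameness expresses
such an equation, without auxiliary unknowns.

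\begin{lemma}\label{lem:sum}
Let $\mathcal C$ be a collection of families $S\subseteq\wp(G_S)$, each containing
$\emptyset$, that is not tame. There are finitely many pairs $(S,\tau)$, with
$S\in\mathcal C$ and $\tau:G_S\to\{r,p,q,*\}$, such that a set $W\subseteq\{r,p,q\}$
solves $r=p+q$ iff $\tau^{-1}(W)\in S$ for all these pairs.
\end{lemma}

\begin{lemma}\label{lem:system}
From a 3-CNF formula $\varphi$ one can compute in polynomial time a system $E(\varphi)$ of
such equations, whose unknowns include $\rho$ and an unknown $[\ell]$ for each literal
$\ell$, with the following properties.
\begin{enumerate}
\item Every non-empty solution contains $\rho$ and exactly one of $[v]$ and $[\neg v]$ for
each variable $v$. The assignments so defined are exactly those that satisfy $\varphi$.
\item No non-empty solution is a proper subset of another solution.
\end{enumerate}
\end{lemma}

\paragraph{The reductions.}
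These ingredients give the hardness results for coNP and for non-separable languages.

\begin{lemma}\label{lem:hard}
Suppose that $\Gamma$ is not exact.
\begin{enumerate}
\item If $\Gamma$ is not checkable, then $\GR(\Gamma)$ is coNP-hard.
\item If $\Gamma$ is branching and not separable, then $\GR(\Gamma)$ is NP-hard. If in
addition $\Gamma$ is not checkable, then $\GR(\Gamma)$ is \Sig-hard.
\end{enumerate}
\end{lemma}

In a separable language, a choice can still decide whether a given formula is tested.

\begin{lemma}\label{lem:test}
Let $\Gamma$ be branching, separable and not weakly checkable. From a 3-CNF formula $\psi$
one can compute in polynomial time an instance $\test_\psi(a,b)$, including
$\choice(a,b)$, such that $\{\one,b\}$ is a grounded repair, and some grounded repair
contains $a$ iff $\psi$ is unsatisfiable.
\end{lemma}

\begin{lemma}\label{lem:sephard}
Let $\Gamma$ be branching and separable, and neither exact nor Schaefer. Then
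$\GR(\Gamma)$ is NP-hard. It is DP-hard if $\Gamma$ is not checkable, and \Th-hard if
$\Gamma$ is not weakly checkable.
\end{lemma}

The last entry of row (h) is the only one with a gap between the bounds. The next example
shows what an upper bound of coNP there would entail.

\begin{example}\label{ex:unique}
Consider the places $x,y,z,\bar x,\bar y,\bar z$ and the three sets $\{x,\bar y,\bar z\}$,
$\{\bar x,y,\bar z\}$ and $\{\bar x,\bar y,z\}$. For every other set $V$ of places, let
$t$ have a rule whose body describes $V$ completely. Its head lists all allowed actions,
unless $V$ is $\{\bar x\}$, $\{\bar y\}$ or $\{\bar z\}$, in which case it only deletes
the element of $V$. The three given sets are the models, and
$\Unf_t(U)=\{U\setminus U'\mid U'\in\M(t)\}$. With the unit templates, $t$ forms a
language in the last entry of row (h).

Given a positive 1-in-3 formula, take atoms $v$ and $\bar v$ for each variable occurring
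in it, and apply $t$ to each clause. The models correspond to the solutions of the
formula. A subset of a model is unfounded iff flipping the variables that it mentions
gives a solution. So a grounded repair exists iff the formula has exactly one solution, a
property that is not known to be in coNP.
\end{example}

\section{Conclusions and Future Work}

For finite languages with the unit templates, \Sig-completeness of grounded repairs
follows from four features together: changes that are forced but unsupported, a choice
between repairs, a failure of separability, and a hard groundedness check. If any of them
is missing, the problem lies in \Th. For branching languages, the classification is
complete and has six cases.

We have not determined the exact complexity for languages that are neither exact,
branching, checkable nor Schaefer, which Example~\ref{ex:unique} links to unique
satisfiability. Two further problems are outside our framework: languages without the unit
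templates, and templates that are written independently of the initial database. In the
second, a place could be filled by atoms of either initial value, and one would have to
classify languages with two sorts of atoms.

\appendix
\section{Proofs}

The proofs follow the order of the statements. No lemma depends on
Theorem~\ref{thm:main} or its corollaries. We use the first part of
Lemma~\ref{lem:local} throughout, usually without mention.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
A set $V$ violates $\sigma(r)$ iff $\sigma^{-1}(V)$ violates $r$. This gives the claim
about models, and shows that $F_\eta(V)$ is the union of the sets
$\sigma(F_t(\sigma^{-1}(V)))$. For $V=U\setminus W$, such a set is disjoint from $W$ iff
$F_t(\sigma^{-1}(U)\setminus\sigma^{-1}(W))$ is disjoint from $\sigma^{-1}(W)$. This
proves the first part.

By the first part, $U$ is a model iff all its restrictions are, and an unfounded set of
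$U$ restricts to an unfounded set in each constituent instance. So $U$ is grounded if all
its restrictions are. Conversely, a non-empty unfounded set of one restriction contains no
shared atom. Its preimage in every application of the other constituents is then empty, so
it is unfounded in $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Row (a) follows from Lemma~\ref{lem:check}(1) and Theorem~\ref{thm:schaefer}. The upper
bounds in (b), in (c) and in the last entry of (d) are Lemma~\ref{lem:check}(2). The other
upper bounds in (d)--(f) are Lemma~\ref{lem:sep}, and those in (g) and (h) are
Lemma~\ref{lem:nonbr}.

The languages in (e), (f) and (h) are not checkable, so their problems are coNP-hard by
Lemma~\ref{lem:hard}(1). The lower bounds in (b) and (c) are Lemma~\ref{lem:hard}(2), and
those in the last column of (d)--(f) are Lemma~\ref{lem:sephard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
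Let $B$ be the set of places that occur positively in the body of $t$. The models of $t$
are all sets other than $B$. If the head is $+x$ and $B\cup\{x\}\subseteq U$, then
$\Unf_t(U)=\wp(U)\setminus\{U\setminus B\}$. In every other case, $\Unf_t(U)=\wp(U)$.

Suppose that all insertion rules have one negative literal. The only set that can be
missing from $\Unf_t(U)$ is then $\{x\}$, for $U=X_t$. So all these families are closed
under $\cup$. Also, $X_t\setminus U'=\{x\}$ would force $U'=B$, so $\Gamma$ is not
branching. If $\Gamma$ is not exact, row (g) applies. If it is exact, then
$U\cap U'=U\setminus(U\setminus U')$ is always a model, and the first entry of row (a)
applies.

Now suppose that some rule $t$ has head $+x$ and a second negative literal $\neg y$. The
set $\{y\}$ is unfounded in $B\cup\{y\}$, so $\Gamma$ is not exact. The set $\{x\}$ is
unfounded in $B\cup\{x,y\}$ but not in $B\cup\{x\}$, so $\Gamma$ is not uniform. The
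models $B\cup\{x\}$ and $B\cup\{y\}$ show that it is branching. Thus row (b) or (c)
applies. Since $|X_t\setminus B|\geq2$, the family $\Unf_t(X_t)$ is closed under neither
$\cup$ nor $\sd$. For any insertion rule, $\wp(U)\setminus\{U\setminus B\}$ is closed
under $\cap$ iff $|B|\leq1$. Hence $\Gamma$ is checkable iff all insertion rules have at
most one positive literal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:query}]
The template $\pi=\{\neg z\supset{+z};\ z,\neg x\supset{-z}\}$ has the single model
$\{x,z\}$, with unfounded sets $\emptyset$ and $\{x\}$. So $\Gamma\cup\{\pi\}$ is not
exact, and it agrees with $\Gamma$ on all other properties in
Definition~\ref{def:props}. An application $(\pi,\sigma)$ has the same effect as the rule
$\neg\sigma(z)\supset{+\sigma(z)}$ together with the demand that the repair contain
$\sigma(x)$. Therefore the query problem and $\GR(\Gamma\cup\{\pi\})$ reduce to each
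other, where a fresh atom is used for $z$ to express a query.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
If $\Gamma$ is exact, then $U\setminus W$ is a model of $\eta$ for every model $U$ and
every $W\in\Unf_\eta(U)$. So every minimal model is grounded.

Whether $U$ is a model, and whether $W$ is unfounded in it, can be tested in polynomial
time. This gives the coNP bound. For a fixed model $U$, the conditions
$\sigma^{-1}(W)\in\Unf_t(\sigma^{-1}(U))$ are Boolean constraints on $W\subseteq U$, over
a fixed finite set of relations. If $\Gamma$ is checkable, then
Theorem~\ref{thm:schaefer} decides in polynomial time, for each $x\in U$, whether some
solution contains $x$.
\end{proof}

The next two proofs use relaxations. Let $f$ be $\cap$, $\cup$ or ternary symmetric
difference. An \emph{$f$-solution} of an instance is a set $Z\subseteq\At$ such that, for
each application $(t,\sigma)$, the set $\sigma^{-1}(Z)$ is in the closure of $\M(t)$ under
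$f$. Every model is an $f$-solution. By Theorem~\ref{thm:schaefer}, we can decide in
polynomial time whether some $f$-solution contains some prescribed atoms and omits others.

\begin{proof}[Proof of Lemma~\ref{lem:nonbr}]
Let $G$ be a grounded repair and $Z$ a model. Since $\Gamma$ is not branching,
$G\setminus Z$ is unfounded in $G$, and so $G\subseteq Z$. The only candidate is therefore
$\At\setminus A$, where $A$ is the set of atoms omitted by some model.

Membership in $A$ is in NP, so binary search finds $|A|$ with logarithmically many NP
queries. Given $|A|$, an NP machine can guess $A$ and certify the guess. Two more queries
then tell whether $\At\setminus A$ is a model and whether it has a non-empty unfounded
set. This gives \Th. If $\Gamma$ is Schaefer, then $A$ is computable in polynomial time,
and Lemma~\ref{lem:check} gives coNP.

Suppose that $\Gamma$ is checkable. If the families $\Unf_t(U)$ are closed under $\cup$,
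$\cap$ or $\sd$, let $f$ be, respectively, $\cap$, $\cup$ or ternary symmetric difference.
For $U\in\M(t)$, the family $\{Z\subseteq X_t\mid U\setminus Z\in\Unf_t(U)\}$ is then
closed under $f$. It includes $\M(t)$, because $\Gamma$ is not branching, so it includes
the closure of $\M(t)$. Consequently, if $G$ is a grounded repair and $Z$ is any
$f$-solution, then $G\setminus Z$ is unfounded in $G$, whence $G\subseteq Z$. As $G$ is
itself an $f$-solution, it is the set of atoms that lie in all $f$-solutions. We compute
this set and test it by Lemma~\ref{lem:check}, both in polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $f=\cap$ if (S1) holds, and $f=\cup$ otherwise. Put two atoms in the same cell iff no
$f$-solution contains exactly one of them. This partition is computable in polynomial
time, and models are unions of cells.

Let $W$ be a minimal non-empty unfounded set of a model $U$, and let $Z$ be an
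$f$-solution. If $f=\cap$, then each $\sigma^{-1}(Z)$ is an intersection of models of $t$,
and repeated use of (S1) shows that $W\cap Z\in\Unf_\eta(U)$. If $f=\cup$, then each
$\sigma^{-1}(Z)$ is a union of models, and repeated use of (S2) shows that
$W\setminus Z\in\Unf_\eta(U)$. In both cases, minimality gives $W\subseteq Z$ or
$W\cap Z=\emptyset$. So $W$ lies in one cell.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $K$ be a cell. For each application $e=(t,\sigma)$, pick $U_e\in\M(t)$ with
$\sigma^{-1}(K)\subseteq U_e$. Call $K$ \emph{bad} if this is impossible, or if there is a
non-empty $W\subseteq K$ such that
\begin{equation}\label{eq:bad}
\sigma^{-1}(W)\in\Unf_t(U_e)\quad\text{for all applications }e=(t,\sigma).
\end{equation}
By uniformity, this does not depend on the choice of the $U_e$. If a model $U$ includes
$K$, then we may take $U_e=\sigma^{-1}(U)$, so $K$ is bad iff it includes a non-empty
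unfounded set of $U$. By Lemma~\ref{lem:cells}, a model is thus grounded iff it is
disjoint from all bad cells. Badness is in NP. If $\Gamma$ is checkable then it is in P,
as in Lemma~\ref{lem:check}.

In general, we find the number of bad cells by binary search. One more NP query asks for
that many bad cells, with certificates, and a model disjoint from them. This gives \Th.

Let $\Gamma$ be Schaefer. We can then decide in polynomial time whether some model is
disjoint from a given set of cells. If $\Gamma$ is checkable, this solves the problem. In
any case, a negative instance is certified by a set of bad cells, with their certificates,
that no model avoids. This gives coNP.

Finally, let $\Gamma$ be weakly checkable. Call $K$ \emph{optional} if every application
$e=(t,\sigma)$ has some $U'_e\in\M(t)$ disjoint from $\sigma^{-1}(K)$. This can be tested
in polynomial time. If $K$ is optional and the $U_e$ exist, then
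$\sigma^{-1}(K)\subseteq U_e\setminus U'_e$, so~\eqref{eq:bad} only involves the families
$\Unf_t(U_e)\cap\wp(U_e\setminus U'_e)$. These form a tame collection, so badness of
optional cells is in P. A cell that is not optional meets every model. Hence a grounded
repair exists iff some model avoids all bad optional cells and no other cell is bad. The
first condition is in NP and the second is in coNP.
\end{proof}

For $U,U'\in\M(t)$, let $t[U,U';a,b]$ be the application that sends
\[U\cap U'\text{ to }\one,\qquad U\setminus U'\text{ to }a,\qquad
U'\setminus U\text{ to }b,\qquad\text{all other places to }\zero.\]
The preimages of $\{\one,a\}$ and $\{\one,b\}$ are $U$ and $U'$. To \emph{redirect} some
places is to change their images, leaving the rest of the application as it is.

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Choose $U\in\M(t)$ and $W\in\Unf_t(U)$ with $U\setminus W\notin\M(t)$. Apply $t$, sending
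$W$ to $x$, $U\setminus W$ to $\one$, and all other places to $\zero$. The preimages of
$\{\one\}$, $\{\one,x\}$ and $\{x\}$ are $U\setminus W$, $U$ and $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:choice}]
Choose $U,U'\in\M(t)$ with $U\setminus U'\notin\Unf_t(U)$, and take the applications
$t[U,U';a,b]$ and $t[U,U';b,a]$. The set $\{\one,a\}$ is a model, and the first
application shows that $\{a\}$ is not unfounded in it. So it is grounded, and by symmetry
so is $\{\one,b\}$. Grounded repairs are minimal, so $\{\one\}$ is not a model.

If $\{\one,a,b\}$ is a model, then $U\cup U'\in\M(t)$, and~\eqref{eq:diff} gives
$U\setminus U'\in\Unf_t(U\cup U')$. The models $U\cup U'$ and $U$ then show that $\Gamma$
is not uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Suppose first that $\Gamma$ is not uniform. Choose $U,U'\in\M(t)$ and
$W\subseteq U\cap U'$ with $W\in\Unf_t(U)\setminus\Unf_t(U')$. Take $t[U,U';a,b]$ and
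redirect $W$ to $x$. The preimages of $\{\one,x,a\}$, $\{\one,x,b\}$ and $\{x\}$ are $U$,
$U'$ and $W$, which proves the claims.

Suppose now that $\Gamma$ is uniform. Then both (S1) and (S2) fail. So for $i=1,2$ there
are $t_i\in\Gamma$, models $U_i,U_i'\in\M(t_i)$ and sets $W_i\in\Unf_{t_i}(U_i)$ with
\[W_1\cap U_1'\notin\Unf_{t_1}(U_1)\qquad\text{and}\qquad
W_2\setminus U_2'\notin\Unf_{t_2}(U_2)\,.\]
For $i=1,2$, take $t_i[U_i,U_i';a,b]$, and redirect $W_i\cap U_i'$ to $x$ and
$W_i\setminus U_i'$ to $y$.

The preimages of $\{\one,x,y,a\}$ are the $U_i$, so this set is a model. The preimages of
$\{x,y\}$ are the $W_i$, so $\{x,y\}$ is unfounded in it. The first application shows that
$\{x\}$ is not unfounded, and the second shows that $\{y\}$ is not. This proves~(1).
Claim~(3) follows by~\eqref{eq:diff}, as $\{y\}$ is not unfounded.

The preimages of $\{\one,x,b\}$ are the $U_i'$, so this set is also a model. The set
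$W_1\cap U_1'$ is included in $U_1\cap U_1'$, so by uniformity it is not in
$\Unf_{t_1}(U_1')$. Thus $\{x\}$ is not unfounded in $\{\one,x,b\}$, which proves~(2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
For each operation $\circ\in\{\cap,\cup,\sd\}$, choose $S\in\mathcal C$ and $A,B\in S$
with $A\circ B\notin S$. Let $\tau$ send $A\cap B$ to $r$, $A\setminus B$ to $p$,
$B\setminus A$ to $q$, and the rest of $G_S$ to $*$. Each of these three pairs accepts
$\emptyset$, $\{r,p\}$ and $\{r,q\}$, which are the solutions of $r=p+q$. They reject
$\{r\}$, $\{r,p,q\}$ and $\{p,q\}$, respectively. Add their copies with $p$ and $q$
exchanged. By symmetry, the six pairs together either reject both $\{p\}$ and $\{q\}$, and
we are done, or accept both.

In the latter case, the only subset of $\{r,p\}$ that they reject is $\{r\}$. Add copies
of all six pairs with $(r,p,q)$ renamed to $(p,r,*)$. Together, these copies reject $W$
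exactly when $p\in W$ and $r\notin W$. Adding also the copies with $(r,p,q)$ renamed to
$(q,r,*)$, we exclude $\{p\}$ and $\{q\}$ and keep the three solutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
For each variable $v$, take the equation $\rho=[v]+[\neg v]$. For each clause
$\ell_1\vee\ell_2\vee\ell_3$, take fresh unknowns $c_i,d_i,e$ and the equations
\[\rho=c_1+e,\qquad e=c_2+c_3,\qquad [\ell_i]=c_i+d_i\quad(i=1,2,3).\]
If $\rho=0$, then all unknowns are $0$. If $\rho=1$, then the unknowns $[\ell]$ describe
an assignment, and the equations of a clause say that exactly one $c_i$ is $1$ and that
$c_i\leq[\ell_i]$ for all $i$. They can be solved iff the clause is satisfied. This
proves~(1). If $W\subsetneq W'$ were non-empty solutions, then by linearity
$W'\setminus W$ would be a non-empty solution without $\rho$, contradicting~(1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
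Let $E$ be a system of equations on a set $Q$ of unknowns, where we require $E$ to be
empty if $\Gamma$ is checkable. We first build an instance $I(Q,E)$ on the atoms $Q$. It
contains $\pin(x)$ for each $x\in Q$. For each equation $r=p+q$, it has one application
for each pair $(\Unf_t(U),\tau)$ given by Lemma~\ref{lem:sum}, where the ground set of
$\Unf_t(U)$ is $U$. This application follows $\tau$ on $U$, with $*$ read as $\one$, and
sends all other places to $\zero$. The preimage of $Q\cup\{\one\}$ is $U$. So
$Q\cup\{\one\}$ is the only model of $I(Q,E)$, and its unfounded sets are the solutions of
$E$.

For (1), take $E=E(\varphi)$. By Lemma~\ref{lem:system}, the model is grounded iff
$\varphi$ is unsatisfiable.

For (2), let $X$ be a set of variables and $L$ a set of pairs $(x,\ell)$, with $x\in Q$
and $\ell$ a literal over $X$. Write $\bar\ell$ for the complement of $\ell$. Extend
$I(Q,E)$ with a new atom $a_\ell$ for each literal over $X$, with
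$\choice(a_v,a_{\neg v})$ for each $v\in X$, and with $\switch(x,a_\ell,a_{\bar\ell})$ for
each $(x,\ell)\in L$. If $\Gamma$ is uniform, each switch has its own atom $y$. For an
assignment $\nu$ to $X$, let $U_\nu$ consist of $\one$, the atoms in $Q$, the atoms
$a_\ell$ with $\ell$ true, and the atoms $y$ of the switches $(x,\ell)$ with $\ell$ true.
Each $U_\nu$ is a model.

Conversely, every model $U$ includes some $U_\nu$. Indeed, $U$ includes $Q\cup\{\one\}$,
and by Lemma~\ref{lem:choice} we can choose $\nu$ so that $a_\ell\in U$ for all true
$\ell$. If $\Gamma$ is not uniform, then there are no atoms $y$. If it is uniform, then
$a_{\bar\ell}\notin U$ for all true $\ell$, and Lemma~\ref{lem:switch}(3) puts the
required atoms $y$ in $U$. Since grounded repairs are minimal, each of them has the form
$U_\nu$.

By Lemma~\ref{lem:choice}, no unfounded set of $U_\nu$ contains an atom $a_\ell$. By
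Lemma~\ref{lem:switch}, a switch $(x,\ell)$ with $\ell$ false excludes $x$ from the
unfounded sets. A switch with $\ell$ true only demands that its atom $y$, if there is one,
be in the set exactly when $x$ is. It follows that
\begin{quote}
$U_\nu$ is grounded iff $E$ has no non-empty solution that omits $x$ for all
$(x,\ell)\in L$ with $\ell$ false under $\nu$.
\end{quote}

For NP-hardness, let $\varphi$ be a 3-CNF formula over $X$. Let $Q$ be its set of clauses,
let $E$ be empty, and let $L=\{(C,\bar\ell)\mid\ell\text{ occurs in }C\}$. Every subset of
$Q$ is a solution, and a clause must be omitted iff $\nu$ satisfies it. So $U_\nu$ is
grounded iff $\nu$ satisfies $\varphi$.

For \Sig-hardness, let $\varphi$ be a 3-CNF formula over two disjoint sets of variables
$X$ and $X'$. Let $E=E(\varphi)$, let $Q$ be its set of unknowns, and let $L$ consist of
the pairs $([\ell],\ell)$ for the literals $\ell$ over $X$. By Lemma~\ref{lem:system},
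$U_\nu$ is grounded iff no extension of $\nu$ satisfies $\varphi$. So a grounded repair
exists iff $\exists X\,\forall X'\,\neg\varphi$ holds, and deciding this is \Sig-complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
By adding an unused variable, we may assume that $\psi$ does not have exactly one
satisfying assignment. Let $Q$ be the set of unknowns of $E(\psi)$. Apply
Lemma~\ref{lem:sum} to the families $\Unf_t(U)\cap\wp(U\setminus U')$, with ground sets
$U\setminus U'$. For each equation and each resulting pair, take $t[U,U';a,b]$ and
redirect $U\setminus U'$ according to $\tau$, with $*$ read as $a$. Together with
$\choice(a,b)$, these applications form $\test_\psi(a,b)$. As $\Gamma$ is uniform, $a$ and
$b$ are protected, and every model contains exactly one of them.

In each redirected application, the preimage of $\{\one,b\}$ is $U'$ and the preimage of
$N=Q\cup\{\one,a\}$ is $U$. So both sets are models. The first is grounded, because its
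atoms are protected. The unfounded sets of $N$ are the solutions of $E(\psi)$, so $N$ is
grounded iff $\psi$ is unsatisfiable.

It remains to show that, if $\psi$ is satisfiable, then no other model $V$ contains $a$.
Such a model would be a proper subset of $N$. By~\eqref{eq:diff}, $D=N\setminus V$ would
be a non-empty solution, so $\rho\notin V$. Let $W$ be any non-empty solution. By
Lemma~\ref{lem:system}, it contains $\rho$ and is a minimal non-empty unfounded set of
$N$. By Lemma~\ref{lem:cells}, it lies in the cell of $\rho$, and this cell is disjoint
from $V$. So $W\subseteq D$, and Lemma~\ref{lem:system}(2) gives $W=D$. But $\psi$ has at
least two satisfying assignments, so there are at least two non-empty solutions. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sephard}]
Let $J$ be a conjunction of constraints over the relations $\M(t)$, viewed as a list of
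applications on atoms other than $\zero$ and $\one$. Let $J^+$ be obtained by adding
$\choice(z,\bar z)$, with $\bar z$ fresh, for each atom $z$ of $J$. By
Lemma~\ref{lem:choice} and uniformity, the models of $J^+$ correspond bijectively to the
solutions of $J$, and all atoms of $J^+$ are protected. So all its models are grounded,
and NP-hardness follows from Theorem~\ref{thm:schaefer}.

If $\Gamma$ is not checkable, take the union of such an instance with one from
Lemma~\ref{lem:hard}(1), sharing only $\zero$ and $\one$. By Lemma~\ref{lem:local}(2), it
has a grounded repair iff both parts do. This gives DP-hardness.

Finally, suppose that $\Gamma$ is not weakly checkable. Let
$(\varphi_1,\psi_1),\ldots,(\varphi_m,\psi_m)$ be pairs of 3-CNF formulas, all over
disjoint sets of variables. With new variables $a_1,\ldots,a_m$, let
\[\chi=(a_1\vee\ldots\vee a_m)\wedge\bigwedge_{i=1}^m(a_i\to\varphi_i)\,.\]
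Convert $\chi$ to 3-CNF with auxiliary variables, and replace each clause by its
definition from Theorem~\ref{thm:schaefer}. In polynomial time, this yields a conjunction
$J$ whose solutions have the same projections to $a_1,\ldots,a_m$ as the satisfying
assignments of $\chi$.

Take the union of $J^+$ with the instances $\test_{\psi_i}(a_i,\bar a_i)$, each on its own
fresh unknowns. The shared atoms are protected in every part that contains them. By
Lemmas~\ref{lem:local}(2) and~\ref{lem:test}, a grounded repair exists iff $\chi$ has a
satisfying assignment such that $\psi_i$ is unsatisfiable whenever $a_i$ is true. This
holds iff, for some $i$, the formula $\varphi_i$ is satisfiable and $\psi_i$ is not. Hence
$\GR(\Gamma)$ is \Th-hard.
\end{proof}

\end{document}
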